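# Gradient Flows along Dual Geodesics and the Loewner Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujiwara and Amari proved that, on a dually flat manifold, the gradient flow of the divergence from a point follows dual geodesics. We ask which smooth potentials have this property. Near noncritical points we give a necessary and sufficient condition, valid on every dually flat manifold. For generic structures of dimension at least three, it admits locally only functions of the divergence and of its affine variants. On the $n$-dimensional probability simplex, in contrast, the potentials that flow along mixture geodesics depend locally on $n-1$ arbitrary functions of one variable. On an open dense set of noncritical points, and up to conditioning and merging of outcomes, they are all given locally by one formula in terms of the chordal Loewner equation. For $n\ge2$ we also construct an infinite-dimensional family of such flows on the whole simplex, which converge to maximum likelihood estimates.

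**Keywords**: information geometry, gradient flow, Loewner equation, Gibbons–Tsarev system

## 1 Introduction

Several gradient flows used in optimization and statistics become straight lines after a Legendre transformation. Early instances are the affine scaling flow of linear programming (Bayer and Lagarias [1]) and certain integrable flows on Gaussian and multinomial families (Nakamura [2]). Fujiwara and Amari [3, Theorem 1] found the common explanation: on a dually flat manifold $(M,g,\nabla,\nabla^*)$, the gradient flow of the divergence $D(q\,\|\,\cdot)$ moves towards $q$ along a $\nabla^*$-geodesic. Linear objectives also flow along geodesics, for any Hessian metric (see Alvarez *et al.* [4]).

Later work has mainly varied the geometry. Divergences adapted to curved connections were studied by Kurose [5], Henmi and Kobayashi [6], Ay and Amari [7], and Wong [8]. Recently Bravetti *et al.* [9] constructed, for a given function, a connection that straightens its gradient curves away from critical points. In statistics, however, the metric and the connections are prescribed and the potential is to be chosen. For a Levi-Civita connection the resulting question has a classical answer: the potentials with geodesic flow are locally the functions of the signed distance to an arbitrary hypersurface (compare Wang [10]). To our knowledge it has not been answered for dual connections, even on the probability simplex.

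In this paper we extend the theorem of Fujiwara and Amari to a local criterion for arbitrary noncritical potentials (Theorem 1), and prove its local converse for generic structures in dimension at least three (Theorem 2). The main result is that on the simplex the divergence belongs to a much larger family, which we determine locally on an open dense set (Theorems 3 and 4). We then give global examples, treat exponential geodesics, and classify nondegenerate attractors of codimension at least two on the simplex. The differential system underlying Theorem 3, its count of arbitrary functions, and its relation to slit maps are due to Gibbons and Tsarev [11][12], who found them in the study of the Benney equations. What is new here is that this system governs geodesic gradient flows.

## 2 Dualistic Geometry and Geodesic Potentials

We begin by fixing notation; see [13] for background. All objects are $C^\infty$. An $n$-dimensional dually flat manifold has local $\nabla$-affine coordinates $\theta$, $\nabla^*$-affine coordinates $\eta$, and potentials $\psi,\phi$ with

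$$\eta=\partial\psi/\partial\theta,\qquad \theta=\partial\phi/\partial\eta,\qquad \psi+\phi=\theta\cdot\eta .$$

Let $V(\eta)=(\partial^2\phi/\partial\eta^2)^{-1}$, so that $d\eta=V\,d\theta$ and $g=d\eta\cdot d\theta$. The divergence is $D(q\,\|\,p)=\psi(p)+\phi(q)-\theta(p)\cdot\eta(q)$. The gradient flow of a function $U$ reads

$$\dot\eta=-\partial U/\partial\theta . \tag{2.1}$$

We call $U$ a *geodesic potential* if every trajectory of (2.1) lies on a $\nabla^*$-geodesic. This is the closed condition $X\wedge\nabla^*_XX=0$ for $X=\operatorname{grad}U$. Two functions without critical points are *equivalent* if they locally have the same level sets. Equivalent functions have the same unparametrized trajectories.

The *standard* potentials are

$$U=\kappa\psi-c\cdot\theta,\qquad \kappa\in\mathbf R,\ c\in\mathbf R^n. \tag{2.2}$$

Their flow is $\dot\eta=c-\kappa\eta$, so they are geodesic. For $\kappa=1$ and $c=\eta(q)$ this is the argument of [3], and $\kappa=0$ gives the linear objectives.

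Our principal example is the simplex $\Delta_n=\{(p_0,\dots,p_n): p_i>0,\ \sum p_i=1\}$ with the Fisher metric $\sum dp_i^2/p_i$. Define the *rates* $a_i$ of $U$ by $dU=\sum a_i\,dp_i$ and $\sum p_ia_i=0$. The gradient flow is then

$$\dot p_i=-p_ia_i. \tag{2.3}$$

If $\nabla^*$ is the mixture connection, geodesics are straight in $p$, and $D$ is the Kullback–Leibler information $K(q,p)=\sum q_i\log(q_i/p_i)$. If $\nabla^*$ is the exponential connection, geodesics are straight in $\log p$ modulo constant vectors. We speak of *m-geodesic* and *e-geodesic* potentials, respectively.

## 3 Geodesic Potentials on a Flat Manifold

In this section we decide which hypersurfaces are level sets of geodesic potentials.

Let $S\subset M$ be a hypersurface with a nowhere vanishing normal field $u$. We write $u$ in $\eta$-components and tangent vectors in $\theta$-components. Thus $u\cdot d\theta=0$ on $S$, and $T_xS=u(x)^\perp$. For small $s$, define bilinear forms on $T_xS$ by

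$$B(\xi,\xi')=du(\xi)\cdot\xi',\qquad G_s(\xi,\xi')=\xi\cdot V\big(\eta(x)+s\,u(x)\big)\,\xi'. \tag{3.1}$$

The form $B$ is symmetric because $d(u\cdot d\theta)=0$ on $S$. The form $G_0$ is the induced metric, and the shape operator $A=G_0^{-1}B$ is the tangential part of $\nabla^*u$.

**Theorem 1** *Near a point $x_0$, the hypersurface $S$ is a level set of a geodesic potential without critical points if and only if $A$ is self-adjoint with respect to $G_s$ for all $(x,s)$ near $(x_0,0)$. The potential is then unique near $x_0$ up to equivalence, and its trajectories lie on the normal geodesics $\eta(x)+s\,u(x)$.*

**Proof** The formula $\eta=\eta(x)+s\,u(x)$ makes $(x,s)$ a coordinate system near $x_0$. Put $\omega=g(\partial_s,\cdot)=u(x)\cdot d\theta$. A geodesic potential with level set $S$ must have the $s$-lines as trajectories, so its level sets are integral manifolds of $\omega=0$. Conversely, a first integral of $\omega=0$ is a geodesic potential and is constant on $S$. This gives uniqueness. By the Frobenius theorem, it remains to decide when $d\omega$ vanishes on $\ker\omega$.

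Since $\omega(\partial_s)>0$, each $\xi\in T_xS$ has a unique lift $Y=\xi+\tau\partial_s\in\ker\omega$. The vector $\xi_s=d\theta(Y)$ lies in $u^\perp$ and satisfies

$$V(\eta(x)+su)\,\xi_s=d\eta(Y)=V(\eta(x))\,\xi+s\,du(\xi)+\tau u .$$

Pairing with $u^\perp$ gives $\xi_s=G_s^{-1}(G_0+sB)\xi$. For two such lifts,

$$d\omega(Y,Y')=B(\xi,\xi'_s)-B(\xi',\xi_s).$$

This vanishes identically exactly when the matrix $BG_s^{-1}(G_0+sB)$ is symmetric, that is, when $BG_s^{-1}G_0=G_0G_s^{-1}B$. Multiplying on the left by $G_0^{-1}$, we see that this says that $A$ commutes with $G_s^{-1}G_0$. Equivalently, $G_sA$ is symmetric. □

For a standard potential we may take $u=\kappa\eta-c$. Then $A$ is the scalar $\kappa$, so the geodesic property in [3] is the scalar case of Theorem 1. The condition is empty when $n=2$ and when $V$ is constant. Autoparallel submanifolds are dually flat [3, Lemma 1], so the criterion also applies to flows constrained to them.

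Generically, only the scalar case occurs.

**Theorem 2** *Let $n\ge3$ and let $\Omega\subset\mathbf R^n$ be open. Among the functions $\phi(\eta)$ on $\Omega$ with positive definite Hessian, there is a set, open and dense in the Whitney $C^\infty$ topology, for which every geodesic potential is equivalent to a standard one near each noncritical point.*

**Proof** Let $m=n(n-1)/2$, the dimension of the space of symmetric forms on $u^\perp$, and let $N=m+2n-2$. Call an $(N+2)$-jet of $\phi$ *bad for a unit vector $u$* if the forms $\partial_s^kG_s|_{s=0}$, $0\le k\le N$, do not span this space.

For fixed $u$, the map from the jet to these $N+1$ forms is a submersion. Indeed, take affine coordinates $(y,s)$ in which the line is $y=0$. The functions

$$\phi=f(s)+\sum f_a(s)y_a+\tfrac12\sum f_{ab}(s)y_ay_b$$

show that the $N$-jet of the Hessian along the line is a surjective linear function of the $(N+2)$-jet of $\phi$. Inversion of matrices induces a diffeomorphism on jets, and restriction to $u^\perp$ is a linear surjection.

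The $m\times(N+1)$ matrices of rank less than $m$ have codimension $N+2-m=2n$. As $u$ ranges over the compact sphere $S^{n-1}$, the jets that are bad for some $u$ therefore form a relatively closed semialgebraic set of codimension at least $n+1$. By Thom's jet transversality theorem [14], the functions whose jets avoid a closed stratified set of codimension greater than $n$ form an open dense set.

Take such a $\phi$ and a regular level set of a geodesic potential. By Theorem 1, $A$ is self-adjoint for all derivatives of $G_s$, hence for every symmetric form. So $A$ is scalar at every point. The lemma below and the uniqueness in Theorem 1 finish the proof. □

**Lemma 1** *On any dually flat manifold with $n\ge3$, a hypersurface whose shape operator is everywhere scalar is locally a regular level set of a standard potential.*

**Proof** If $A=\kappa\,\mathrm{id}$, then $du=\kappa\,d\eta+u\,\alpha$ on $S$ for some 1-form $\alpha$. Exterior differentiation gives

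$$(d\kappa-\kappa\alpha)\wedge d\eta+u\,d\alpha=0.$$

The map $d\eta:T_xS\to\mathbf R^n/\mathbf Ru$ is an isomorphism of spaces of dimension at least two. Hence $d\kappa=\kappa\alpha$, and then $d\alpha=0$. Write $\alpha=d\log f$ and replace $u$ by $u/f$. Now $du=\kappa\,d\eta$ with $\kappa$ constant, so $u=\kappa\eta-c$. Thus $d(\kappa\psi-c\cdot\theta)=u\cdot d\theta$ vanishes on $S$. □

## 4 Geodesic Potentials on the Probability Simplex

In this section we determine the m-geodesic potentials on $\Delta_n$. A point is *nondegenerate* for $U$ if the rates $a_0,\dots,a_n$ there are distinct and nonzero.

Let $\lambda_j,b_j$ $(1\le j\le n-1)$ be real functions of $r=(r_1,\dots,r_{n-1})$, with the $\lambda_j$ distinct, and write $\partial_j=\partial/\partial r_j$. No summation convention is used. The chordal Loewner equation with $n-1$ times is

$$\partial_jz=\frac{b_j}{z-\lambda_j}, \tag{4.1}$$

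where we allow $b_j$ to vanish or to have either sign. The Gibbons–Tsarev system [11][12] is

$$\partial_k\lambda_j=\frac{b_k}{\lambda_j-\lambda_k},\qquad \partial_kb_j=-\frac{2b_jb_k}{(\lambda_j-\lambda_k)^2}\qquad(j\ne k). \tag{4.2}$$

It makes (4.1) completely integrable, since for $k\neq l$ the two systems give the symmetric expression

$$\partial_l\partial_kz=-\frac{b_kb_l}{(\lambda_k-\lambda_l)^2}\Big(\frac1{z-\lambda_k}+\frac1{z-\lambda_l}\Big). \tag{4.3}$$

A *Loewner datum*, on an open set of points $(r,w)\in\mathbf R^{n-1}\times\mathbf R$, consists of a solution of (4.2) and solutions $t_0(r),\dots,t_n(r),z(r,w)$ of (4.1), with $\partial_wz\neq0$, such that:

(a) the $t_i$ are distinct, and each of the $n$ open gaps between them contains exactly one of $z,\lambda_1,\dots,\lambda_{n-1}$;

(b) none of the following functions vanishes:

$$h_j=-\partial_j\lambda_j+b_j\Big(\sum_{i=0}^n\frac1{t_i-\lambda_j}-\sum_{k\ne j}\frac1{\lambda_k-\lambda_j}-\frac1{z-\lambda_j}\Big). \tag{4.4}$$

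To a datum we associate

$$p_i(r,w)=\frac{(t_i-z)\prod_j(t_i-\lambda_j)}{\prod_{k\ne i}(t_i-t_k)}. \tag{4.5}$$

When all $b_j$ vanish, the $t_i$ are constant and (4.5) is the classical formula for elliptic coordinates on the sphere with Cartesian coordinates $\sqrt{p_i}$ (see Moser [15]). Here the parameters $t_i$ move by the Loewner equation.

**Theorem 3**

*(i) For every Loewner datum, (4.5) makes $(r,w)$ an orthogonal local coordinate system on $\Delta_n$. The function $w$ is an m-geodesic potential, all its points are nondegenerate, and $r_1,\dots,r_{n-1}$ are constants of its motion.*

*(ii) Near a nondegenerate point, every m-geodesic potential is the function $w$ of a Loewner datum.*

*(iii) Fix $p^*\in\Delta_n$ and distinct nonzero numbers $a_i^*$ with $\sum p_i^*a_i^*=0$. Consider the germs at $p^*$ of m-geodesic potentials with rates $a^*$ at $p^*$. Their equivalence classes are in bijection with the $(n-1)$-tuples of germs of smooth real functions of one variable.*

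**Proof of (i)** Formula (4.5) is equivalent to the partial fraction expansion

$$F(\zeta):=\sum_i\frac{p_i}{\zeta-t_i}=\frac{(\zeta-z)\prod_j(\zeta-\lambda_j)}{\prod_i(\zeta-t_i)}. \tag{4.6}$$

Letting $\zeta\to\infty$ gives $\sum p_i=1$, and (a) gives $p_i>0$. For a zero $\zeta$ of $F$, let $v(\zeta)$ be the tangent vector with components $p_i/(t_i-\zeta)$. For two different zeros,

$$g(v(\zeta),v(\zeta'))=\sum_i\frac{p_i}{(t_i-\zeta)(t_i-\zeta')}=-\frac{F(\zeta)-F(\zeta')}{\zeta-\zeta'}=0 .$$

Let $x$ be any of $z$, $t_k$ $(k\neq i)$, $\lambda_k$ $(k\ne j)$. Then $\partial_jx=b_j/(x-\lambda_j)$, and so

$$\partial_j\log|t_i-x|=\frac{-b_j}{(t_i-\lambda_j)(x-\lambda_j)},\qquad \partial_j\log|t_i-\lambda_j|=\frac{b_j}{(t_i-\lambda_j)^2}-\frac{\partial_j\lambda_j}{t_i-\lambda_j}.$$

Logarithmic differentiation of (4.5) now gives

$$\partial_jp=h_j\,v(\lambda_j),\qquad \partial_wp=-(\partial_wz)\,v(z). \tag{4.7}$$

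These vectors are nonzero and mutually orthogonal. Hence $(r,w)$ are orthogonal coordinates, and the gradient flow of $w$ keeps $r$ fixed. For fixed $r$, (4.5) is affine in $z$, so the trajectories are straight. The rates of $w$ are proportional to $1/(t_i-z)$, and are therefore distinct and nonzero.

**Proof of (ii)** We write the level sets as solutions of a Pfaffian equation that is rational along each trajectory, and examine its poles.

*Step 1: the Pfaffian equation.* Let $S$ be the level set of $U$ through the given point. Parametrize the trajectory through $y\in S$ by

$$p_i=y_i\big(1+z\,a_i(y)\big)=u_i(z-t_i),\qquad u_i=y_ia_i(y),\quad t_i=-1/a_i(y).$$

Then $(y,z)$ are local coordinates and $\sum u_i=0$. With $W(\zeta)=\sum u_i/(\zeta-t_i)$ we have

$$\sum_i\frac{p_i}{\zeta-t_i}=(z-\zeta)\,W(\zeta).$$

Since $p_i>0$, the left side has exactly $n$ zeros, one simple zero in each gap. So $W$ has $n-1$ simple zeros $\lambda_j(y)$ and decays exactly like $\zeta^{-2}$. Moreover (a) and (4.5) hold.

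The level sets of $U$ are the integral manifolds of

$$\omega=\sum_iu_i\frac{dp_i}{p_i}=W(z)\,\big(dz-R(z)\big),\qquad R(z)=\frac1{W(z)}\sum_i\frac{u_i\,dt_i}{z-t_i}.$$

Here $R$ is rational in $z$, with values in 1-forms on $S$, and $R(t_i)=dt_i$. It has at most simple poles at the $\lambda_j$ and grows at most linearly. Thus

$$R(z)=\rho_0+z\rho_1+\sum_j\frac{\beta_j}{z-\lambda_j}$$

for 1-forms $\rho_0,\rho_1,\beta_j$ on $S$. Integrability of $dz=R$ means that

$$d_yR+R\wedge\partial_zR=0. \tag{4.8}$$

This holds on an interval of $z$, and hence identically in $z$.

*Step 2: normalization at infinity.* The polynomial part of (4.8) gives $d\rho_1=0$ and $d\rho_0+\rho_0\wedge\rho_1=0$. So the linear equation $dz=\rho_0+z\rho_1$ is integrable. Its general solution is $z=\alpha(y)\tilde z+\alpha_0(y)$, with $\alpha>0$ and $\tilde z$ the constant of integration. Use $\tilde z$ as the new affine parameter on each trajectory, transform $u_i,t_i,\lambda_j$ accordingly, and drop the tilde. The conclusions of Step 1 remain valid, and now $\rho_0=\rho_1=0$.

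*Step 3: the finite poles.* Fix $j$, put $x=z-\lambda_j$, and expand

$$R=\frac{\beta_j}{x}+Q_0+Q_1x+Q_2x^2+\cdots,$$

$$Q_0=\sum_{k\ne j}\frac{\beta_k}{\lambda_j-\lambda_k},\qquad Q_1=-\sum_{k\ne j}\frac{\beta_k}{(\lambda_j-\lambda_k)^2}.$$

Let $\gamma_j=d\lambda_j-Q_0$. Since $d_yx=-d\lambda_j$, the coefficients of $x^{-2},x^{-1},x^0$ in (4.8) give

$$\gamma_j\wedge\beta_j=0,\qquad d\beta_j=2Q_1\wedge\beta_j,\qquad d\gamma_j=Q_1\wedge\gamma_j+3\beta_j\wedge Q_2. \tag{4.9}$$

*Step 4: the coordinates.* The forms $\beta_j,\gamma_j$ $(1\le j\le n-1)$ together span $T^*S$. Indeed, a vector tangent to $S$ and annihilated by all of them is annihilated by $d\lambda_j$, by $dt_i=R(t_i)$, and by $dz=R(z)$. By (4.5) it is zero.

By (4.9), each pair $\beta_j,\gamma_j$ spans at most a line. As $\dim S=n-1$, each pair spans exactly a line, and these lines are independent. The last two equations of (4.9) show that each line field is integrable. Hence there are coordinates $r$ on $S$ in which $\beta_j=b_j\,dr_j$ and $\gamma_j$ is a multiple of $dr_j$.

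The statement about $\gamma_j$ is the first equation of (4.2), and $d\beta_j=2Q_1\wedge\beta_j$ is the second. The equations $dt_i=R(t_i)$ and $dz=R(z)$ say that the $t_i$, and $z$ on each level set $U=w$, solve (4.1). Finally $(r,w)$ are coordinates on $\Delta_n$, so (4.7) gives $\partial_wz\ne0$ and (b).

**Proof of (iii)** By (ii), each germ has a datum in which $p^*$ corresponds to $r=0$, with $z=0$ and $t_i=-1/a_i^*$ there. The numbers $\lambda_1(0)<\dots<\lambda_{n-1}(0)$ are then fixed by (4.6). Let $S$ be the level set through $p^*$. Under a reparametrization of $r_j$, the forms $b_j\,dr_j$ and $h_j\,dr_j$ are invariant. We may therefore arrange that $h_j=1$ on the $r_j$-axis of $S$. Let $b_j^0$ be the restriction of $b_j$ to that axis.

The germs $b_j^0$ depend only on the equivalence class. To see this, take two normalized data with the same level sets. They have the same trajectories, so $\tilde z=\alpha z+\alpha_0$ and $\tilde t_i=\alpha t_i+\alpha_0$, with $\alpha,\alpha_0$ functions on $S$. Comparing the two Loewner equations gives the rational identity

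$$z\,d\alpha+d\alpha_0+\alpha R(z)=\tilde R(\alpha z+\alpha_0).$$

Letting $z\to\infty$ shows that $\alpha,\alpha_0$ are constant, and the initial values give $\alpha=1$, $\alpha_0=0$. So the $t_i$, the $\lambda_j$ and the forms $b_j\,dr_j$ agree. By (4.7) the forms $h_j\,dr_j$ agree as well, and the normalization gives $\tilde r_j=r_j$.

Conversely, let arbitrary germs $b_j^0$ be given. On the $r_j$-axis of $S$, the functions $t_i$, $z$ and $\lambda_k$ $(k\ne j)$ must satisfy the $j$-th equation of (4.1), and $h_j=1$ prescribes $\partial_j\lambda_j$. This is a system of ordinary differential equations with given initial values. It determines the restriction $\lambda_j^0$ of $\lambda_j$ to the axis. By Lemma 2 below, the pairs $(\lambda_j^0,b_j^0)$ extend to a unique solution of (4.2), and (4.1) then determines the $t_i$ and the level sets. Uniqueness for ordinary differential equations shows that $h_j=1$ on the $r_j$-axis of $S$. Thus exactly one class has the given $b_j^0$. □

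**Lemma 2** *Let $(\lambda_j^0,b_j^0)$ be smooth germs at $0$, with the $\lambda_j^0(0)$ distinct. Then (4.2) has a unique smooth germ of solution with $(\lambda_j,b_j)=(\lambda_j^0,b_j^0)$ on the $r_j$-axis for every $j$.*

**Proof** With $X_j=(\lambda_j,b_j)$, the system has the form $\partial_kX_j=H(X_j,X_k)$ for $k\neq j$, with $H$ smooth. We use a theorem of Darboux [16], in the form proved by Benfield *et al.* [17]. It gives a unique local $C^1$ solution for $C^1$ data on the axes, provided that, for distinct $j,k,l$, the value of $\partial_l\partial_kX_j$ computed from the system is identically symmetric in $k,l$.

Let $T(z)$ be the right side of (4.3), and let $f_k(z)=b_k/(z-\lambda_k)$. The system reads $\partial_k\lambda_j=f_k(\lambda_j)$ and $\partial_kb_j=2b_jf_k'(\lambda_j)$. It follows that

$$\partial_l\partial_k\lambda_j=T(\lambda_j),\qquad \partial_l\partial_kb_j=2b_j\,(T'+f_k'f_l')(\lambda_j),$$

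and both expressions are symmetric.

For smoothness, suppose that the solution is $C^m$ with $m\ge1$. Then $\partial_kX_j$ is $C^m$ for $k\ne j$. Along segments issuing from the $r_j$-axis with $r_j$ fixed, $\partial_jX_j$ solves the linear variational equation. Its initial value is smooth and its coefficients are $C^m$, because $\partial_jX_k=H(X_k,X_j)$. So $\partial_jX_j$ is $C^m$ too, and the solution is $C^{m+1}$. □

Among the classes in (iii), the standard potentials form only a one-parameter family, since $\kappa\eta(p^*)-c$ is prescribed.

To remove the nondegeneracy assumption, take disjoint nonempty sets $J_0,\dots,J_m\subset\{0,\dots,n\}$, with $m\geq1$. Define the *reduction* $\pi:\Delta_n\to\Delta_m$ by

$$\pi_\alpha(p)=P_\alpha/P,\qquad P_\alpha=\sum_{i\in J_\alpha}p_i,\qquad P=\sum_\alpha P_\alpha .$$

It conditions on the union of the blocks and merges the outcomes in each block. If the blocks cover $\{0,\dots,n\}$, we call $\pi$ a *coarse-graining*.

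**Theorem 4** *Let $U$ have no critical points on an open set $O\subset\Delta_n$. Then $U$ is m-geodesic if and only if, near each point of an open dense subset of $O$, it equals $w\circ\pi$, where $\pi$ is a reduction and $w$ is the potential of a Loewner datum on $\Delta_m$.*

**Proof** Suppose that $U=\tilde U\circ\pi$ locally, and let $\tilde a_\alpha$ be the rates of $\tilde U$. As $\sum\pi_\alpha\tilde a_\alpha=0$, we have $dU=P^{-1}\sum\tilde a_\alpha\,dP_\alpha$. Hence

$$a_i=\tilde a_\alpha/P\quad(i\in J_\alpha),\qquad a_i=0\quad\text{outside the blocks}. \tag{4.10}$$

The flow (2.3) therefore fixes $P$, the coordinates outside the blocks, and the ratios within each block. On each slice so defined, $\pi$ is an affine isomorphism onto $\Delta_m$. It carries the flow of $U$ to that of $\tilde U$, up to a constant change of speed. So $U$ is m-geodesic exactly when $\tilde U$ is. Sufficiency follows from Theorem 3(i), because being geodesic is a closed condition.

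For necessity, note that the number of distinct values among $0,a_0,\dots,a_n$ is bounded and lower semicontinuous. It is thus locally constant on an open dense set, and there the pattern of equalities among these numbers is locally constant. Near such a point, let the $J_\alpha$ be the classes of indices with a common nonzero rate $e_\alpha$. There are at least two classes, since $dU\neq0$ and $\sum P_\alpha e_\alpha=0$. Moreover

$$dU=\sum e_\alpha\,dP_\alpha=P\sum e_\alpha\,d\pi_\alpha .$$

So locally $U=\tilde U\circ\pi$, where $\tilde U$ has the distinct nonzero rates $Pe_\alpha$. Theorem 3(ii) applies to $\tilde U$. □

## 5 Examples

We now construct global and algebraic potentials, and then turn to exponential geodesics.

### 5.1 Maximum likelihood estimation

The flow of $K(q,\cdot)$ converges from every initial point of $\Delta_n$. So do the flows of an infinite-dimensional family of the new potentials.

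Let $n\ge2$ and $\tau_0<\dots<\tau_n$. Let $I\subset(\tau_0,\tau_1)$ be a compact interval at distance $2\delta$ from $\{\tau_0,\tau_1\}$. Take any smooth function $b$ supported in $I$ with

$$\sup|b|<\min\{\delta^2/|I|,\ \delta/(2n)\}.$$

For $\zeta\in\{\tau_0\}\cup[\tau_1,\tau_n]$, solve

$$\partial_s\Phi_s(\zeta)=\frac{b(s)}{\Phi_s(\zeta)-s},\qquad \Phi_{\tau_0}(\zeta)=\zeta,$$

where the right side is read as zero for $s\notin I$. The bound on $b$ gives $|\Phi_s(\zeta)-\zeta|<\delta$, and $|\Phi_s(\zeta)-s|>\delta$ for $s\in I$. Let $\sigma$ be the constant value of $\Phi_s(\tau_1)$ to the right of $I$. On the box

$$\mathcal B:\quad r_1\in(\tau_0,\sigma),\quad r_j\in(\tau_{j-1},\tau_j)\ \ (2\le j\le n-1),\quad w\in(\tau_{n-1},\tau_n),$$

set

$$\lambda_1=r_1,\quad b_1=b(r_1),\qquad \lambda_j=\Phi_{r_1}(r_j),\quad b_j=0\quad(j\ge2),$$

$$t_i=\Phi_{r_1}(\tau_i),\qquad z=\Phi_{r_1}(w).$$

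**Corollary 5** *With these data, (4.5) is a diffeomorphism from $\mathcal B$ onto $\Delta_n$. Let $c\in(\tau_{n-1},\tau_n)$ and $E=\{w=c\}$. From every $q\in\Delta_n$, the gradient flow of $\frac12(w-c)^2$ converges along an m-geodesic to the unique minimizer of $K(q,\cdot)$ on $E$. Different functions $b$ give different models $E$.*

**Proof** Equations (4.1) and (4.2) hold by construction. Condition (a) holds because $\Phi_s$ preserves order and $t_0<r_1<t_1$. Further, $|h_1+1|\le2n\sup|b|/\delta<1$, and $h_j=-\Phi_{r_1}'(r_j)<0$ for $j\ge2$. So we have a Loewner datum, and (4.5) is a local diffeomorphism.

The map extends continuously to the closed box. On the boundary, one of $z,\lambda_j$ equals some $t_i$, so that $p_i=0$. Hence the map is proper. It is therefore a covering of the simply connected $\Delta_n$, and so a diffeomorphism. In particular, each $w$-line is a whole chord of $\Delta_n$.

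The flow fixes $r$ and satisfies $\dot w=-(w-c)\,|\operatorname{grad}w|^2$. It converges to the point $x$ where the chord through $q$ meets $E$. The gradient of $K(q,\cdot)$ at $x'$ is $x'-q$. Thus $x'\in E$ is stationary on $E$ exactly when $q$ lies on the $w$-line through $x'$, that is, when $x'=x$. A minimizer exists because $K(q,\cdot)$ is proper and $E$ is closed in $\Delta_n$. So it is $x$.

Finally, $E$ determines its normal chords, and hence the level sets of $w$. Two data of the above form coincide for $r_1<\min I$. If they give the same $E$, the comparison in the proof of Theorem 3(iii), made on the connected set $E$, shows that they have the same $\lambda_1=r_1$ and the same form $b(r_1)\,dr_1$. □

For $b=0$, $E$ is the linear model $\sum p_i/(c-\tau_i)=0$.

### 5.2 Algebraic potentials

The well-known polynomial solutions of (4.2) give examples in which no $b_j$ vanishes. Let $n\geq2$, and let $f(\zeta)=\zeta^n+c_2\zeta^{n-2}+\dots+c_n$ have distinct real critical points $\lambda_j$. By the Vandermonde determinant, the critical values $r_j=f(\lambda_j)$ are local coordinates on the space of such polynomials. The polynomial $\partial_jf$ has degree at most $n-2$ and equals $\delta_{jk}$ at $\lambda_k$. Hence

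$$\partial_jf(\zeta)=\frac{f'(\zeta)}{f''(\lambda_j)(\zeta-\lambda_j)} .$$

So the simple roots of $f=\text{const}$ solve (4.1) with $b_j=-1/f''(\lambda_j)$. This makes (4.1) integrable, and (4.2) follows from (4.9) because $b_j\ne0$.

Choose initial values of $t_i$ and $z$ that satisfy (a), and continue them by $f(t_i)=\text{const}$ and $f(z)=w$. Condition (b) excludes at most $n-1$ initial values of $z$. For all others, (4.5) defines locally an algebraic m-geodesic potential $w(p)$.

### 5.3 The replicator equation

Equation (2.3) is a replicator equation with fitness potential $-U$. It was observed in [3, §5.4] that such a flow need not follow e-geodesics. We can now say when it does. No analogue of the Loewner family appears beyond dimension two.

**Theorem 6** *Let $U$ have no critical points on an open set $O\subset\Delta_n$. Then $U$ is e-geodesic if and only if, near each point of an open dense subset of $O$, it equals $\tilde U\circ\pi$ for a coarse-graining $\pi:\Delta_n\to\Delta_m$, where one of the following holds:*

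1. *$m=1$;*
2. *$m=2$, and the level curves of $\tilde U$ are orthogonal to a local foliation by e-geodesics, which may be arbitrary;*
3. *$m\ge3$, and $\tilde U$ is equivalent to $\kappa\sum p_\alpha\log p_\alpha-\sum c_\alpha p_\alpha$ for some constants $\kappa,c_\alpha$.*

**Proof** By (4.10), for a coarse-graining the flow of $\tilde U\circ\pi$ keeps $\log p_i-\log\pi_\alpha$ constant for $i\in J_\alpha$. So $\tilde U\circ\pi$ is e-geodesic exactly when $\tilde U$ is, and sufficiency follows. For necessity, argue as in Theorem 4, now grouping all indices by equal rates, including the rate zero. It remains to treat a potential on $\Delta_m$, $m\ge3$, with distinct rates.

Here the $\theta$-components of a vector are its $p$-components, and $\psi=\sum p_i\log p_i$. The tangent space of a level set is $L=\{\xi:\sum\xi_i=\sum a_i\xi_i=0\}$. The normal geodesic is $p_ie^{sa_i}/Z(s)$, so

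$$G_s(\xi,\xi')=Z(s)\sum_ie^{-sa_i}\xi_i\xi_i'/p_i .$$

The functions $e^{-sa_i}$ are linearly independent. By Theorem 1, $A$ is self-adjoint for each form $\xi_i\xi_i'$. Hence $(A\xi)_i=\kappa_i\xi_i$ on $L$ for some numbers $\kappa_i$.

Since $A$ maps $L$ to $L$, the vectors $(\kappa_i)$ and $(a_i\kappa_i)$ both annihilate $L$. So $\kappa_i$ and $a_i\kappa_i$ are both affine functions of $a_i$. There are more than two distinct $a_i$, so all the $\kappa_i$ are equal. Lemma 1 and the uniqueness in Theorem 1 give case 3. □

## 6 Other Related Topics

The flow of [3] converges to a point, and those of Corollary 5 converge to hypersurfaces. We now ask what else can be an attractor. Call a connected submanifold $E$ a *nondegenerate attractor* of $U$ if it consists of critical points at which the Hessian is positive definite in the normal directions. By Theorem 3(i), every level set of a Loewner potential is locally one, for the m-geodesic potential $\frac12(w-c)^2$. In higher codimension only the divergence remains.

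**Theorem 7** *Let $U$ be an m-geodesic potential on an open subset of $\Delta_n$, with a nondegenerate attractor $E$ of codimension $k\ge2$. Then there are a reduction $\pi:\Delta_n\to\Delta_k$ and a point $q\in\Delta_k$ such that $E$ is an open subset of $\pi^{-1}(q)$. Near $E$, the trajectories of $U$ are, up to parametrization, those of $K(q,\pi(\cdot))$.*

**Proof** We first show that the trajectories are normal to $E$. Normalize $U|_E=0$ and put $X=\operatorname{grad}U$. Near a point of $E$, both $\sqrt U$ and $|X|$ are comparable to the distance from $E$. Along the flow, $\sqrt U$ therefore decreases at a rate at least a constant times the speed. So each nearby trajectory converges to some $x\in E$, and $|p-x|\le \mathrm{const}\,|X(p)|$ along it.

The trajectory lies on a line $x+\varepsilon v$, on which $X$ is parallel to $v$. Hence $v$ is an eigenvector of the Hessian at $x$, and the inequality shows that its eigenvalue is nonzero. So $v$ is normal to $E$. If $x(p)$ denotes the foot of the short normal segment through $p$, then $X$ is parallel to $u(p)=p-x(p)$.

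Next we apply Theorem 1. Identify a tangent vector $(p_i\xi_i)$ with the mean-zero function $\xi\in L^2(p)$. If $a$ is normal to a hypersurface, its tangent space is $\{1,a\}^\perp$. The form $G_s(\xi,\xi)$ is the variance of $\xi$ under $p(1+sa)$, namely

$$G_s(\xi,\xi)=\sum p_i\xi_i^2+s\sum p_ia_i\xi_i^2 . \tag{6.1}$$

So the criterion says that $A$ commutes with $C_a$, the compression to $\{1,a\}^\perp$ of multiplication by $a$.

Let $\mathcal N$ be the normal space of $E$ at $x$, and let $a\in\mathcal N$ be a unit vector. Apply the criterion to the level set through $x(1+\varepsilon a)$, with normal field $u$. Divide the multiplication operator by $\varepsilon$ and let $\varepsilon\to0$. The derivative of $u$ at $x$ is the orthogonal projection onto $\mathcal N$, so $C_a$ preserves $\mathcal N\cap a^\perp$. In other words,

$$a,\nu\in\mathcal N,\quad a\perp\nu\quad\Longrightarrow\quad a\nu\in\mathcal N. \tag{6.2}$$

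For unit vectors $a,a'\in\mathcal N$, this gives $a^2-a'^2=(a+a')(a-a')\in\mathcal N$. Fix a unit vector $a'$, and put $e=a'^2$ and $\mathcal A=\mathcal N+\mathbf Re$. Then $\mathcal N\mathcal N\subset\mathcal A$.

Given $\nu\in\mathcal N$, choose a unit vector $a\in\mathcal N$ orthogonal to it, which is possible since $k\ge2$. Then

$$e\nu=a(a\nu)+(e-a^2)\nu\in\mathcal A .$$

Thus $\mathcal A\mathcal N\subset\mathcal A$, and $e^2=(ea')a'\in\mathcal A$. So $\mathcal A$ is a subalgebra of $\mathbf R^{n+1}$, not necessarily containing the constant $1$. As $e$ has mean one, $\dim\mathcal A=k+1$ and $\mathcal N$ is the mean-zero part of $\mathcal A$.

Such an algebra is spanned by the indicators of disjoint nonempty sets $J_0,\dots,J_k$. There are finitely many of these algebras, and $\mathcal A$ depends continuously on $x$, so it is constant on $E$. Let $\pi$ be the corresponding reduction. By (4.10), $\mathcal N=(\ker d\pi)^\perp$. Hence $E$ is open in a fibre $\pi^{-1}(q)$. Its normal lines lie in the slices described after (4.10) and project to lines through $q$. These carry the trajectories of $K(q,\pi(\cdot))$. □

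The divergence itself has a simple description in the Loewner picture. On a chord $p_i=u_i(z-t_i)$ through $q$, the function $K(q,p)$ is, up to a constant, the real part of $-\sum q_i\log(z-t_i)$. This is the Schwarz–Christoffel map of the upper half-plane onto a strip with straight parallel slits. Gibbons and Tsarev [12] obtain solutions of (4.2) from slits of arbitrary shape, and Theorem 3 converts solutions of (4.2) into geodesic potentials.

The criterion reduces to a single commutation relation on the simplex because (6.1) is affine in $s$. By (3.1), the same holds whenever $V(\eta)$ is a constant multiple of $\eta\eta^{\mathsf T}$ plus an affine function of $\eta$, as in the simple quadratic families of Casalis [18]. We have not carried out the classification for the other families of this type.

## 7 Conclusions

We characterized, near noncritical points, the potentials whose gradient flow on a dually flat manifold follows dual geodesics. For generic structures in dimension at least three, they are locally equivalent to the potentials covered by the argument of Fujiwara and Amari. On the simplex with mixture geodesics, they are given near nondegenerate points by the Loewner equation and depend on $n-1$ arbitrary functions. Some of them are global and compute maximum likelihood estimates. We also treated exponential geodesics and nondegenerate attractors of codimension at least two. The normal forms of Theorems 4 and 6 hold on an open dense set, and we have not described how different forms can meet along its complement.
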